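# On the range of the critical weight statistics in hierarchical Gaussian models, from the Random Energy Model to the Cayley tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian models with $2^N$ configurations and energies of variance $N$, under two assumptions: (i) the overlaps are non-negative and ultrametric; (ii) at most $2^{N(1-q)}$ configurations have overlap $\ge q$ with any given one. This class contains the Random Energy Model (REM) and the Gaussian Directed Polymer on a Cayley Tree (DPCT), and all its members freeze at $\beta_c=\sqrt{2\ln2}$. At $\beta_c$ and for large $N$, we determine the averaged moments $\overline{Y_k}$ of the Boltzmann weights, $k>1$, up to factors depending only on $k$. We prove that
$$c/N\le\overline{Y_k}\le C/\sqrt N,\qquad cN^{-k}\le e^{\overline{\ln Y_k}}\le CN^{-k/2},$$
and that the averaged entropy lies between $\sqrt{4N\ln2/\pi}$ and $\sqrt{\pi N\ln 2}$, up to $O(\ln N)$. In each case the REM and the DPCT attain the two ends. With $p$ equal levels, $\overline{Y_k}$ is of order $(pN)^{-1/2}$, so that every intermediate exponent occurs. Without ultrametricity the lower bound fails. Finally, in the Gaussian DPCT the maximal weight exceeds $1-\epsilon$, for $\epsilon\le 1/2$, with probability $N^{-1}\exp[-\ln^2\epsilon/(4R_N\ln2)+O(|\ln\epsilon|)]$, where $R_N\to1.648\ldots$ is an effective resistance. The singularity exponent, estimated at $1.5$ by Monthus and Garel, is therefore infinite.

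## I. Introduction

The REM [2] and the DPCT [3] have the same free energy and the same freezing transition. Monthus and Garel [1] found, from scaling arguments and simulations with $N\le20$, that their Boltzmann weights $w_x$ nevertheless differ at the critical point. The average of $Y_k=\sum_xw_x^k$ decays as $N^{-1/\nu'}$ and its typical value as $N^{-k/\nu'}$, with $\nu'=2$ in the REM and $\nu'=1$ in the DPCT, while the entropy is of order $N^{1/2}$ in both. They attributed the averages to rare samples that are still frozen at $T_c$. For the DPCT they fitted the density of the maximal weight near $1$ by $(1-w_{max})^\sigma$, with $\sigma\simeq1.5$.

These two models are the cases of $1$ and $N$ levels of the Generalized Random Energy Model (GREM) [4,5]. In this paper we ask how far their critical exponents can be moved by changing the correlations. We treat all Gaussian models with non-negative ultrametric overlaps that obey the counting bound (H2) below. The underlying tree may be irregular and may depend arbitrarily on $N$. We find that the possible values of $\nu'$ are exactly those of the interval $[1,2]$. In particular, no such model has rarer frozen samples than the Cayley tree, up to a constant factor.

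Earlier results concern particular hierarchies. The critical partition function of the REM is described in [6]. For the DPCT, the order of the typical $Y_k$ follows from the work of Hu, Aïdékon, Shi and Madaule [7,8]. The convergence of the critical Gibbs measure to a Brownian meander, which gives the typical entropy, is due to Madaule, with extensions by Pain [9]. Predictions for the overlap are given in [10]. Between the two models, Cook and Derrida [4] computed finite-size corrections to the free energy. Kistler and Schmidt [11], whose work is the closest to ours, proved that with $N^\alpha$ equal levels the logarithmic correction to the ground state interpolates linearly in $\alpha$. Other perturbations of the tree are studied in [12], and Brownian bridge probabilities appear as constants in GREMs with finitely many levels [5,13]. To our knowledge, no estimate of the critical weights was available that is uniform over hierarchies, or that captures the rare samples in intermediate models.

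Our tools are classical: the spine change of measure and moment estimates with a barrier [14], positive association [15], and path switching [16]. The new point is that association compares each term of our estimates with the averaged weight $\overline{w_x}$. Since these weights sum to one, the partition function never has to be evaluated precisely.

Section II defines the models. Sections III, IV and V treat the entropy, the averaged values and the typical values. Section VI contains the examples, Section VII the singularity at $w_{max}=1$, and Section VIII our conclusions. The Brownian estimates and a rough bound on the ground state are proved in the Appendices.

## II. Models and observables

### A. Hierarchical models

Let $(E_x)$ be $2^N$ centered, jointly Gaussian energies with $\overline{E_xE_y}=Nq_{xy}$ and $q_{xx}=1$. We assume:

**(H1)** $q_{xy}\ge0$ and $q_{xz}\ge\min(q_{xy},q_{yz})$ for all $x,y,z$.

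**(H2)** $\#\{y:q_{xy}\ge q\}\le2^{N(1-q)}$ for all $x$ and all $q\in[0,1]$.

Assumption (H2) is a finite-$N$ form of the condition under which a GREM has the free energy of the REM [5].

In the REM, $q_{xy}=0$ for $x\ne y$. In the DPCT, the configurations are the paths of length $N$ in a binary tree with standard Gaussian bond energies, and $Nq_{xy}$ is the number of common bonds. For $p$ dividing $N$, the GREM with $p$ equal levels has depth $p$, branching number $2^{N/p}$ and bond variance $N/p$.

We work at $\beta_c=\sqrt{2\ln2}$, with
$$w_x=\frac{e^{-\beta_cE_x}}{\sum_ye^{-\beta_cE_y}},\qquad S=-\sum_xw_x\ln w_x,\qquad Y_k=\sum_xw_x^k .$$
Disorder averages are written with an overline or with $\mathbb E$. Throughout, $N\ge N_0$ for an absolute constant $N_0$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, are absolute, except that they may depend on $k$ when $k$ appears.

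### B. The entropy deficit

Put $L=\beta_c^2N$, so that $2^N=e^{L/2}$, and $t_{xy}=Lq_{xy}$. The *$t$-cluster* of $x$ is $\{y:t_{xy}\ge t\}$, and $n_x(t)$ is its size. By (H2),
$$d_x(t)=\tfrac12(L-t)-\ln n_x(t)\quad\text{satisfies}\quad0\le d_x(t)\le\tfrac12(L-t).\tag{1}$$
This function is piecewise linear and lower semicontinuous. In the DPCT, $d_x\le\ln2$. In the REM, $d_x(t)=(L-t)/2$ for $t>0$. We call a model *homogeneous* if $d_x$ does not depend on $x$, as in a GREM.

Let $B$ be a standard Brownian motion, with law $\mathbf P$ and expectation $\mathbf E$. We read the deficit forwards and backwards:
$$h_x=\mathbf E\big[B_L\mid B_t+d_x(t)\ge-1\ \ \forall t\le L\big],$$
$$a_x=L^{-1/2}\,\mathbf P\big(B_u+d_x(L-u)\ge-1\ \ \forall u\le L\big).\tag{2}$$
Set $A=\sum_x\overline{w_x}\,a_x$ and $A_{min}=\min_xa_x$. In a homogeneous model both equal the common value of $a_x$. Since $d_x\ge0$ and $\mathbf P(\min_{[0,L]}B\ge-r)=\mathbf P(|B_L|\le r)$,
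$$c/N\le A_{min}\le A\le C/\sqrt N.\tag{3}$$

### C. Reminder on the spine decomposition

By (H1), there are Brownian motions $X_x(t)$, $0\le t\le L$, started at $0$ with drift $+1$, such that $X_x$ and $X_y$ coincide up to time $t_{xy}$ and distinct branches have independent increments. Let $\mathcal F_t$ be their filtration, and put
$$V_x=X_x(L),\qquad W=\sum_xe^{-V_x},\qquad U_x(t)=X_x(t)+d_x(t).$$
We may take $V_x=L+\beta_cE_x$. Then $w_x=e^{-V_x}/W$ and $\overline W=1$. Gaussian integration gives
$$\mathbb E[e^{-V_x}\mid\mathcal F_t]=\frac{e^{-U_x(t)}}{n_x(t)},\qquad\mathbb E[e^{-V_y}\mid X_x]=\frac{e^{-U_x(t_{xy})}}{n_x(t_{xy})}.\tag{4}$$
Under the probability $Q_x=2^Ne^{-V_x}\,\mathbb P$, the path $X_x$ is a standard Brownian motion, and the conditional law of the rest given $X_x$ is unchanged. In particular $\overline{w_x}=2^{-N}Q_x[1/W]$.

We fix once and for all
$$g(u)=4\ln(1+u).$$
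Rank the configurations $y$ by decreasing $t_{xy}$. The $j$-th one has $n_x(t_{xy})\ge j$, hence $L-t_{xy}\ge2\ln j$ by (H2). Therefore
$$\sum_y\frac1{n_x(t_{xy})}\le L,\qquad\sum_{y\ne x}\frac{e^{-g(L-t_{xy})}}{n_x(t_{xy})}\le\sum_{j\ge2}\frac1{j(1+2\ln j)^4}<\frac1{30}.\tag{5}$$

By *association* we mean Pitt's theorem [15]: increasing functions of a Gaussian family with non-negative covariances are positively correlated. It applies to the paths $(X_y(t))$ under $Q_x$, and to the values or the increments of $B$.

### D. Rough bounds

Appendix B proves that $\mathbb P(\min_xV_x>24\ln L)\le CL^{-7/2}$. Put $\delta=L^{-24}$. Markov's inequality for $W$ then gives
$$\mathbb P(W\notin[\delta,L^4])+\mathbb P(w_{max}<L^{-28})\le CL^{-7/2}.\tag{6}$$
Since $\mathbb E\max_xV_x^2\le CL^2$, the Cauchy–Schwarz inequality also gives $\mathbb E|\ln W|\le C\ln L$.

It follows that all these models have the free energy per spin of the REM. Indeed, write $Z(\beta)=\sum_x e^{-\beta E_x}$. Gaussian integration by parts and $q_{xy}\ge0$ show that $\ln\overline Z-\overline{\ln Z}$ is non-decreasing in $\beta$, so it is $O(\ln N)$ for $\beta\le\beta_c$. For $\beta\ge\beta_c$, one uses $e^{-\beta\min E}\le Z(\beta)\le Z(\beta_c)^{\beta/\beta_c}$.

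## III. Entropy at criticality

**Theorem 1.** *Under (H1) and (H2), $\overline S=\sum_x\overline{w_x}\,h_x+O(\ln N)$. Consequently*
$$\sqrt{4N\ln2/\pi}-C\ln N\ \le\ \overline S\ \le\ \sqrt{\pi N\ln2}+C\ln N .$$
*Up to $O(\ln N)$, the REM attains the lower bound and the DPCT the upper bound.*

### A. Proof of the formula

We have $S=\ln W+\sum_xw_xV_x$, and the first term contributes $O(\ln N)$. For the second we exponentiate the denominator, as in [17]. Draw the disorder, then $x$ with probability $w_x$, then $\lambda$ exponentially distributed with rate $W$. Call the joint law $\mathbb G$. We must estimate $\mathbb G[V_x]$. Events of $\mathbb G$-probability $O(L^{-7/2})$ contribute $o(1)$ to it, by Cauchy–Schwarz.

Given $(x,\lambda)$, the law of $X_x$ is the Wiener measure reweighted by
$$\Psi(X)=Q_x[e^{-\lambda W}\mid X_x=X]=\prod_i\psi_i(X(t_i)).$$
Here the $t_i$ are the distinct values of $t_{xy}$. The product form holds because branches leaving $X_x$ at different times are conditionally independent. Each $\psi_i$ is positive, bounded and increasing.

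*Upper bound.* By (6), we may assume $\lambda\le L^{25}$. Let $r=29\ln L$ and $\Gamma=\{B+d_x\ge-1\}$. Apply Lemma A1, raising the starting point to $r$ and adding the barrier $r-1-d_x$:
$$\mathbb G[V_x\mid x,\lambda]\le\frac{\mathbf E[(r+B_L)\Psi(r+B)\mid\Gamma]}{\mathbf E[\Psi(r+B)\mid\Gamma]}.$$
On $\Gamma$ we have $r+B_L\ge0$, and (4) and (5) give
$$1\ge\Psi(r+B)\ge1-\lambda Le^{1-r}\ge1-eL^{-3}.$$
Since $0\le h_x\le C\sqrt L$ by (7) below, the ratio is at most $h_x+C\ln L$.

*Lower bound.* By (4), the martingale $\mathbb E[W\mid\mathcal F_t]$ is at least $e^{-U_y(t)}$ for every $y$. By Doob's inequality, the event $G=\{U_x\ge-4\ln L\text{ on }[0,L]\}$ has $\mathbb G$-probability at least $1-L^{-4}$. Apply Lemma A1 with this barrier, removing the increasing weight $\Psi$ and lowering the starting point to $1-4\ln L$. This gives
$$\mathbb G[V_x\mid x,\lambda,G]\ge h_x+1-4\ln L.$$
Averaging both bounds proves the formula.

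### B. The two extreme values

The barrier $-1-d_x$ lies below the constant $-1$, and equals $-1$ at time $L$. Lemma A1 therefore gives
$$\sqrt{2L/\pi}-C\le\mathbf E[B_L\mid B_L\ge-1]\le h_x\le\mathbf E[B_L\mid B\ge-1]\le\sqrt{\pi L/2}+C.\tag{7}$$
The last step uses optional stopping: $\mathbf E[r+B_L\mid B\ge-r]=r/\mathbf P(|B_L|\le r)$.

In the DPCT, $d_x\le1$, so $h_x\ge\mathbf E[B_L\mid B\ge-2]\ge\sqrt{\pi L/2}-2$. In the REM the barrier is linear, and the reflection formula gives $\mathbf P(\Gamma\mid B_L=v)\ge1-e^{-(1+v)}$ for $v\ge-1$. Hence $h_x=\sqrt{2L/\pi}+O(1)$. This proves Theorem 1. ∎

Gaussian integration by parts gives $\mathbb G[V_x]=L\,\overline{\sum_{x,y}w_xw_yq_{xy}}$. So Theorem 1 also determines the mean overlap, which equals $\overline S/L+O(N^{-1}\ln N)$.

## IV. Decay of the averaged values $\overline{Y_k}$

**Theorem 2.** *Under (H1) and (H2), for every $k>1$,*
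$$\overline{Y_k}\asymp A,\qquad\mathbb P(w_{max}>1/2)\asymp A,$$
$$\mathbb P(Y_k>\eta^k)\le CA/\eta\quad\text{for }0<\eta\le1.\tag{8}$$
*In particular $c/N\le\overline{Y_k}\le C/\sqrt N$.*

Integrating (8) against $k\eta^{k-1}d\eta$ bounds $\overline{Y_k}$ from above. Since $Y_k\ge w_{max}^k$, it suffices to prove (8) and the lower bound on $\mathbb P(w_{max}>1/2)$.

### A. Upper bound for one cluster

Fix an $L/2$-cluster $z$ and a level $\ell\in\mathbb R$, and put $\Phi_z=\sum_{x\in z}e^{-k(V_x-\ell)}$. We claim that
$$\mathbb E[\min(1,\Phi_z)\mid\mathcal F_{L/2}]\le Ce^\ell\sum_{x\in z}a_x\,\mathbb E[e^{-V_x}\mid\mathcal F_{L/2}].\tag{9}$$

Let $\tau_x$ be the first $t\in[L/2,L]$ with $U_x(t)+g(L-t)\le\ell$, and $\tau_x=\infty$ if there is none. The infimum is attained by lower semicontinuity. All members of the $\tau_x$-cluster of $x$ share this time, so
$$\min(1,\Phi_z)\le\sum_{x\in z}\Big(\frac{1_{\tau_x\le L}}{n_x(\tau_x)}+e^{-k(V_x-\ell)}1_{\tau_x=\infty}\Big).$$
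By (4), $1/n_x(\tau_x)\le e^{\ell-g(L-\tau_x)}\,\mathbb E[e^{-V_x}\mid\mathcal F_{\tau_x}]$. So (9) will follow from
$$Q_x\big[e^{-g(L-\tau_x)}1_{\tau_x\le L}+e^{-(k-1)(V_x-\ell)}1_{\tau_x=\infty}\mid\mathcal F_{L/2}\big]\le Ca_x.\tag{10}$$

Under this conditional law, $B_u=X_x(L-u)-V_x$, $u\le L/4$, is a standard Brownian motion. Given $B$, the variable $V_x$ has density at most $CL^{-1/2}$, because of the independent increment on $[L/2,3L/4]$. Put $H_u=B_u+d_x(L-u)+g(u)$, so that $U_x(L-u)+g(u)=V_x+H_u$. Lemma A2 gives
$$L^{-1/2}\,\mathbf P(H\ge-r\text{ on }[0,L/4])\le C(1+r)a_x\qquad(r\ge0).\tag{11}$$

If $\tau_x=\infty$, then $r=V_x-\ell$ is positive and $H\ge-r$. The second term of (10) is therefore at most $Ca_x\int_0^\infty(1+r)e^{-(k-1)r}dr$.

For the first term, fix an integer $1\le j\le L/8$, and put
$$m=\min_{[0,j]}B,\qquad R=B_j-m,\qquad I=\inf_{(j,L/4]}H.$$
The event $L-j\le\tau_x\le L$ requires $m\le\ell-V_x\le I$. By (1), $I-m\le R+Cj$. So this event has probability at most
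$$CL^{-1/2}\,\mathbf E[(R+Cj)\,p(R)],\qquad p(r)=\mathbf P\big(H_u-B_j\ge-r\ \ \forall u\in(j,L/4]\big).$$
The event $\{m\ge-1,\,B_j\ge0\}$ has probability at least $cj^{-1/2}$. It is independent of the event defining $p(r)$, and together they imply $H\ge-r-1$ on $[0,L/4]$. By (11),
$$L^{-1/2}p(r)\le Cj^{1/2}(1+r)a_x.$$
Since $\mathbf ER^2=j$, the probability of $L-j\le\tau_x\le L$ is at most $Cj^2a_x$. As $e^{-g(j-1)}=j^{-4}$, the first term of (10) is at most
$$Ca_x\sum_jj^{-2}+CL^{-4}\le Ca_x,$$
where we used (3). This proves (9).

### B. Sum over the clusters

Let $W_z=\sum_{x\in z}e^{-V_x}$ and $W^z=W-W_z$. Given $\mathcal F_{L/2}$, the variable $W^z$ is independent of the paths of $z$. We may therefore use (9) with the level defined by $e^{-\ell}=\eta(W^z+\delta)/2$.

If $W\ge\delta$ and $Y_k>\eta^k$, then $e^{-\ell}\le\eta W$ for every $z$, hence $\sum_z\min(1,\Phi_z)\ge1$. By (6),
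$$\mathbb P(Y_k>\eta^k)\le CL^{-7/2}+\frac C\eta\sum_z\sum_{x\in z}a_x\,2^{-N}Q_x\Big[\frac1{W^z+\delta}\Big].\tag{12}$$

Both $1_{W_z\le\delta}$ and $1/(W^z+\delta)$ are increasing functions of the $V_y$. By association,
$$2^N\overline{w_x}=Q_x\Big[\frac1W\Big]\ge Q_x\Big[\frac{1_{W_z\le\delta}}{W^z+\delta}\Big]\ge Q_x(W_z\le\delta)\;Q_x\Big[\frac1{W^z+\delta}\Big].$$
With $Q_x$-probability at least $c$, we have $X_x\ge\sqrt L$ on $[L/2,L]$. In that case (4) and (5) give $Q_x[W_z\mid X_x]\le Le^{-\sqrt L}\le\delta/2$. Hence $Q_x(W_z\le\delta)\ge c$.

The double sum in (12) is thus at most $CA$. The remaining term is absorbed by (3), and (8) follows.

### C. Lower bound from the frozen samples

For $L^{-1/4}\le\epsilon\le1$, let $\theta_x$ be the first time at which $X_x=\epsilon\sqrt L$, and let $\mathcal X=\{x:\theta_x\le L/2\}$. The event $x\notin\mathcal X$ is decreasing and $1/W$ is increasing. By association,
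$$\mathbb E[w_x;\,x\notin\mathcal X]\le\overline{w_x}\;\mathbf P(|B_{L/2}|<\epsilon\sqrt L)\le2\epsilon\,\overline{w_x}.\tag{13}$$

For $x\in\mathcal X$ define
$$D_x(\ell)=\big\{\ell-1\le V_x\le\ell,\ \ U_x(t)-V_x\ge g(L-t)-1\ \ \forall t\in[\theta_x,L]\big\}.$$
Lemma A3 states that, for $|\ell|\le100\ln L$,
$$Q_x\big(D_x(\ell)\mid\mathcal F_{\theta_x}\big)\ge c\,\epsilon\,a_x.\tag{14}$$
On $D_x(\ell)$, equations (4) and (5) give
$$\mathbb E\Big[\sum_{y\ne x,\ t_{xy}\ge\theta_x}e^{-V_y}\ \Big|\ X_x\Big]\le\frac{e^{-V_x}}{10}.\tag{15}$$

Now take $\epsilon=1/4$. Under $Q_x$, condition on $X_x$ up to time $\theta_x$ and on all branches that leave it before $\theta_x$. This determines
$$W'=\delta+\sum_{y:\,t_{xy}<\theta_x}e^{-V_y}.$$
Suppose $x\in\mathcal X$ and $W'\le L^5$, and choose $e^{-\ell}=2W'$. By (14), (15) and Markov's inequality, with conditional probability at least $ca_x$ the event $D_x(\ell)$ holds and the sum in (15) is at most $e^{-V_x}/5$. Then $W\le1.7\,e^{-V_x}$, so $w_x>1/2$, and $e^{V_x}\ge1/(2eW')$. Therefore
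$$\begin{aligned}\mathbb P(w_x>\tfrac12)=2^{-N}Q_x[e^{V_x};w_x>\tfrac12]&\ge ca_x2^{-N}Q_x[1/W';\,x\in\mathcal X,\ W'\le L^5]\\&\ge ca_x\,\mathbb E[w_x;\,x\in\mathcal X,\ \delta\le W\le L^4].\end{aligned}$$
The last step uses $W'\le2W$ when $W\ge\delta$.

The events $w_x>1/2$ are disjoint. Summing over $x$ and using (13), (6) and (3),
$$\mathbb P(w_{max}>1/2)\ge c\,(A/2-CL^{-7/2})\ge cA.$$
This proves Theorem 2. ∎

## V. Decay of the typical values $e^{\overline{\ln Y_k}}$

**Theorem 3.** *Under (H1) and (H2), for every $k>1$,*
$$cN^{-k}\le cA_{min}^k\le e^{\overline{\ln Y_k}}\le CA^k\le CN^{-k/2}.$$
*In a homogeneous model, $e^{\overline{\ln Y_k}}\asymp\big(\overline{Y_k}\big)^k$.*

*Proof.* The upper bound follows by integrating (8). For the lower bound we show that
$$\mathbb P\big(w_{max}<\tfrac12\epsilon^3A_{min}\big)\le C\epsilon\qquad(L^{-1/4}\le\epsilon\le1).\tag{16}$$

Let $\mathcal G$ be generated by all the paths $X_x$ stopped at $\min(\theta_x,L/2)$. By the strong Markov property, the $\theta_x$-clusters of the $x\in\mathcal X$ evolve independently given $\mathcal G$. Put
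$$m_x=\mathbb E[e^{-V_x}\mid\mathcal G],\qquad M=\sum_{x\in\mathcal X}m_x.$$
By (13) and two applications of Markov's inequality,
$$W\le2\sum_{x\in\mathcal X}e^{-V_x}\le2M/\epsilon$$
with probability at least $1-5\epsilon$. With (6) and $\overline M\le1$, this shows that $\epsilon\delta/2\le M\le L^4$ with probability at least $1-C\epsilon$.

On this $\mathcal G$-measurable event, define $\ell$ by $e^{-\ell}=\epsilon^2MA_{min}$. Then $|\ell|\le100\ln L$. Let $\mathcal N$ be the number of $x\in\mathcal X$ for which $D_x(\ell)$ holds. By (14),
$$\mathbb E[\mathcal N\mid\mathcal G]\ge\sum_{x\in\mathcal X}m_x\,e^{\ell-1}c\,\epsilon\,a_x\ge c/\epsilon.$$

We have $1_{D_y(\ell)}\le e^{\ell-V_y}$. So, given $\mathcal G$ and a path $X_x$ realizing $D_x(\ell)$, equation (15) bounds by $C$ the expected contribution to $\mathcal N$ of the $\theta_x$-cluster of $x$. Distinct clusters are independent, so $\mathrm{Var}(\mathcal N\mid\mathcal G)\le C\,\mathbb E[\mathcal N\mid\mathcal G]$. Chebyshev's inequality gives $\mathbb P(\mathcal N=0\mid\mathcal G)\le C\epsilon$.

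If $\mathcal N>0$ and $W\le2M/\epsilon$, then $w_{max}\ge e^{-\ell}/W\ge\epsilon^3A_{min}/2$. This proves (16).

Now put $\Delta=\ln(A_{min}/w_{max})$, which is at most $L/2$. By (16), $\mathbb P(\Delta>s)\le Ce^{-s/3}+CL^{-1/4}$ for $s\ge0$. By (6), $\mathbb P(\Delta>28\ln L)\le CL^{-7/2}$. Integrating gives $\overline\Delta\le C$, and we conclude with $Y_k\ge w_{max}^k$. ∎

## VI. Examples

### A. The GREM with $p$ equal levels

**Proposition 4.** *Uniformly over the divisors $p$ of $N$, and for $k>1$,*
$$\overline{Y_k}\asymp(pN)^{-1/2},\qquad e^{\overline{\ln Y_k}}\asymp(pN)^{-k/2}.$$

The cases $p=1$ and $p=N$ prove the exponents stated in [1], and show that the bounds of Theorems 2 and 3 are attained. Along $N=2^m$ with $p=2^{\lfloor\alpha m\rfloor}$ and $0\le\alpha\le1$, we obtain $\nu'=2/(1+\alpha)$, which takes every value in $[1,2]$.

*Proof.* Let $b=L/p>1$. Then $d_x(L-u)=(u-jb)/2$ for $jb\le u<(j+1)b$. We must show that the probability in (2) is of order $p^{-1/2}$.

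By scaling, it is at most $\mathbf P(B_j\ge-1,\ 1\le j\le p)$. Multiplied by $\mathbf P(B_1\ge1)$, this is at most $\mathbf P(B_j\ge0,\ 1\le j\le p+1)$, which is $O(p^{-1/2})$ by Sparre Andersen's formula.

For the lower bound put
$$\Delta_j=\max_{0\le u\le b}\big(B_{jb}-B_{jb+u}-u/2\big),\qquad\text{so that}\quad\mathbf P(\Delta_j>r)\le e^{-r}.$$
The event in (2) holds if $\Delta_0\le1$ and if, for all $1\le j\le p$, both $\Delta_j\le g(j)$ and $B_{jb}\ge g(j)-1$. These conditions are increasing in the increments of $B$. The conditions on the $\Delta_j$ hold together with probability at least $c$.

Since $g(j)>1$ and $b>1$, scaling shows that the conditions on the $B_{jb}$ hold with probability at least $\mathbf P(B\ge g-1\text{ on }[0,p])$. This is at least $cp^{-1/2}$ by Lemma A2 with $f=0$. Association concludes the proof. ∎

### B. Ultrametricity cannot be dropped

**Proposition 5.** *For every integer $r\ge3$ and all large multiples $N$ of $r$, there is a Gaussian model with $q_{xy}\ge0$ that satisfies (H2) and has $\overline{Y_k}\le C_{r,k}N^{-r/2}$ at $\beta_c$, for all $k>1$.*

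*Proof.* Write $x=(x_1,\dots,x_r)$, with $2^{N/r}$ choices for each block, and let $\kappa=r\log_2r$. Put
$$E_x=\sqrt{1-\kappa/N}\,\sum_{i=1}^rE^{(i)}_{x_i}+\sqrt\kappa\,\xi_x,$$
where the $E^{(i)}$ are independent REMs of size $N/r$ and the $\xi_x$ are independent standard Gaussians.

Two distinct configurations with exactly $j$ common blocks have overlap $q_j=(1-\kappa/N)j/r$. At most $r^j2^{N(1-j/r)}=2^{N(1-q_j)}$ configurations share $j$ or more blocks with $x$. So (H2) holds.

Let $v_x$ be the weights without the term $\xi_x$. Jensen's inequality in the denominator gives
$$w_x\le v_x\exp\Big[-\beta_c\sqrt\kappa\,\Big(\xi_x-\sum_yv_y\xi_y\Big)\Big],$$
hence $\overline{Y_k}\le C_{r,k}\,\overline{\sum_xv_x^k}$. The last sum is a product of $r$ independent REM moments, at an inverse temperature below $\beta_c$. Now $Y_k=Z(k\beta)/Z(\beta)^k$ is non-decreasing in $\beta$, by convexity of $\ln Z$. By Theorem 2, each factor therefore has mean at most $C_{r,k}N^{-1/2}$. ∎

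## VII. Rare events with $w_{max}$ close to $1$ on the Cayley tree

Give each bond of the tree unit resistance. Let $R_N$ be the effective resistance between one leaf and the set of all other leaves. The series and parallel laws give $R_N=1+\zeta_1$, where
$$\frac1{\zeta_j}=\frac1{2-2^{1-j}}+\frac1{1+\zeta_{j+1}},\qquad\zeta_{N+1}=\infty.$$
The sequence $R_N$ decreases to $1.648\ldots$

**Theorem 6.** *In the Gaussian DPCT at $\beta_c$, for all $N\ge N_0$ and $s\ge0$,*
$$\frac cN\,e^{-Cs}\ \le\ e^{s^2/(4R_N\ln2)}\;\mathbb P\Big(\frac{w_{max}}{1-w_{max}}>e^s\Big)\ \le\ \frac CN.$$

Thus $N\,\mathbb P(w_{max}>1-\epsilon)$ vanishes faster than every power of $\epsilon$, uniformly in $N$. The same holds for $Y_2$, since $Y_2\le w_{max}$. The amplitude $1/N$ found in [1] is correct, but there is no finite exponent $\sigma$.

This contrasts with branching Brownian motion, where the gap between the two leaders has an exponential tail [18]. The proof shifts the disorder along a harmonic function, a standard device in hard-wall problems (see [19] for the tree).

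*Proof.* Fix a leaf $x$ and put $O_x=w_x/(1-w_x)$. Let $\phi$ equal $0$ at $x$ and $1$ at the other leaves, and be harmonic at all other vertices, including the root. For a bond $e$ from $u$ to its child $v$, let $\xi_e$ be its energy and $i_e=\phi(v)-\phi(u)$. Then $\sum_ei_e^2=1/R_N$.

Summation by parts gives
$$J:=\sum_ei_e\xi_e=\sum_{y\ne x}i_y(E_y-E_x),$$
where $i_y\ge0$ is the current through the bond that ends at the leaf $y$. In particular $J\ge0$ on $\{O_x>1\}$.

Adding $(s/\beta_c)\,i_e$ to each $\xi_e$ increases every difference $E_y-E_x$, $y\ne x$, by $s/\beta_c$. It therefore multiplies $O_x$ by $e^s$. The Gaussian change of variables gives, for every real $s$,
$$\mathbb P(O_x>e^s)=e^{-s^2/(2\beta_c^2R_N)}\;\mathbb E\big[e^{-sJ/\beta_c};\,O_x>1\big].\tag{17}$$

By symmetry and Proposition 4, together with Theorem 2,
$$\mathbb P(O_x>1)\asymp2^{-N}/N,\qquad\mathbb P(O_x>e^{-1})\le16\,\overline{w_x^2}\le C2^{-N}/N.$$
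So (17) with $s=-1$ gives $\mathbb E[J\mid O_x>1]\le C$.

For $s\ge0$, Jensen's inequality and $J\ge0$ now place the expectation in (17) between $e^{-Cs}\,\mathbb P(O_x>1)$ and $\mathbb P(O_x>1)$. Summing over the $2^N$ disjoint events $\{O_x>e^s\}$ proves the theorem. ∎

## VIII. Conclusion

For Gaussian models satisfying (H1) and (H2), the critical weight statistics is governed by a Brownian motion kept above a barrier given by the entropy deficit. Read from the root, this barrier gives the entropy, whose leading term varies only within a factor $\pi/2$. Read from the leaves, it gives the probability of a frozen sample, which ranges from $N^{-1/2}$ to $N^{-1}$. The two models of [1] are the ends of both ranges.

Our estimates for $Y_k$ hold up to constant factors, and for inhomogeneous models the typical value is only bracketed. We have not treated non-Gaussian disorder, or models in which (H2) holds only asymptotically.

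## Appendix A: Brownian motion above a barrier

All barriers below are continuous except at finitely many points, and may take the value $-\infty$.

**Lemma A1.** *Let $B,B'$ be Brownian motions on $[0,s]$ started at $v\le v'$, and let $b\le b'$ be barriers. Let $\Psi(\omega)=\prod_i\psi_i(\omega(t_i))$ and $\Psi'(\omega)=\prod_i\psi_i'(\omega(t_i))$ be finite products of positive bounded functions, with each $\psi_i'/\psi_i$ non-decreasing. Reweight $B$ by $\Psi\,1_{B\ge b}$ and $B'$ by $\Psi'\,1_{B'\ge b'}$, both assumed to have positive mean. Then $B_u$ is stochastically smaller than $B'_u$, for every $u$.*

*Proof.* Take $B,B'$ independent under the Wiener law. If $B_u>B'_u$, the paths have met before time $u$. Exchange them on the excursion interval of $B-B'$ that contains $u$, which may end at time $s$.

This flips the sign of one excursion of $B-B'$, so it is a measure-preserving injection of $\{B_u>B'_u\}$ into $\{B_u<B'_u\}$. It keeps both barrier constraints and does not decrease $\Psi(B)\Psi'(B')$. Hence, for bounded increasing $F$, the difference $F(B'_u)-F(B_u)$ has non-negative mean under the product weight. ∎

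In particular, we may extend the conditioning to longer and longer times. This shows that $1+B_u$, given $B\ge-1$ on $[0,s]$, is dominated by a three-dimensional Bessel process started at $1$. Thus
$$\mathbf E[1+B_u\mid B\ge-1\text{ on }[0,s]]\le\sqrt{1+3u}.\tag{A1}$$

**Lemma A2.** *Write $P_s(\varphi)=\mathbf P(B+\varphi\ge0\text{ on }[0,s])$. Uniformly over $f\ge0$ and $s>0$:*

1. $P_s(f+r)\le rP_s(f+1)$ *for $r\ge1$;*
2. $P_s(f+1+g)\le CP_s(f+1)$ *and* $P_s(f+1-g)\ge cP_s(f+1)$;
3. $P_{s/4}(f+1)\le CP_s(f+1)$.

*Proof.* (1) Start independent Brownian motions $B,B'$ at $r$ and $1$, and exchange them after their first meeting. This maps $\{B\ge-f,\ B'\ge0\}$ into $\{B\ge0,\ B'\ge-f\}$. Hence $P_s(f+r)P_s(1)\le P_s(r)P_s(f+1)$. Finally $P_s(r)=\mathbf P(|B_s|\le r)\le rP_s(1)$.

(2) Let $\varphi\ge1$ and $\Gamma=\{B+\varphi\ge0\}$. The Cameron–Martin formula and Jensen's inequality give
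$$\frac{P_s(\varphi-g)}{P_s(\varphi)}\ge\exp\Big(-\mathbf E\Big[\int_0^sg'\,dB\ \Big|\ \Gamma\Big]-\frac12\int_0^\infty g'^2\Big).$$
Here
$$\int_0^sg'\,dB=\frac{4B_s}{1+s}+\int_0^s\frac{4B_u}{(1+u)^2}\,du.$$
By Lemma A1 and (A1), $\mathbf E[B_u\mid\Gamma]\le\sqrt{1+3u}$. So the ratio is at least $c$. Take $\varphi=f+1+g$, and then $\varphi=f+1$.

(3) By association, $P_s(f+1)\ge P_{s/4}(f+1)\,\mathbf P(B\ge0\text{ on }[s/4,s])$. The last factor is a positive constant, by scaling. ∎

Equation (11) follows with $f(u)=d_x(L-u)$, by applying (1) to $f+g$, then (2), then (3).

**Lemma A3.** *Inequality (14) holds on $\{x\in\mathcal X\}$ for $L^{-1/4}\le\epsilon\le1$ and $|\ell|\le100\ln L$.*

*Proof.* Put $L'=L-\theta_x\in[L/2,L]$ and $f(u)=d_x(L-u)$. Under the conditional law, $B_u=X_x(L-u)-V_x$ is a standard Brownian motion on $[0,L']$. The event $D_x(\ell)$ reads
$$B+f+1-g\ge0\ \text{ on }[0,L'],\qquad B_{L'}\in[y,y+1],$$
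where $y=\epsilon\sqrt L-\ell\in[\tfrac12\epsilon\sqrt L,\,2\sqrt L]$.

Let $\Gamma$ be the barrier condition on $[0,L/4]$. By Lemma A2, $\mathbf P(\Gamma)\ge c\sqrt L\,a_x$. By association, $\mathbf P(B_{L/4}\ge\sqrt L\mid\Gamma)\ge c$. Lemma A1, with starting point $g(L)$ and barrier $g(L)-1$, together with (A1), gives $\mathbf E[B_{L/4}^+\mid\Gamma]\le C\sqrt L$. So for an absolute constant $K$,
$$\mathbf P\big(\Gamma,\ \sqrt L\le B_{L/4}\le K\sqrt L\big)\ge c\sqrt L\,a_x.$$

From $v\in[\sqrt L,K\sqrt L]$, it now suffices to stay above $g(L)$ for the remaining time $s\in[L/4,3L/4]$ and to end in $[y,y+1]$. By reflection, this has probability
$$\int_y^{y+1}\frac{e^{-(v-y')^2/2s}}{\sqrt{2\pi s}}\Big(1-e^{-2(v-g(L))(y'-g(L))/s}\Big)dy'\ge\frac{c\,\epsilon}{\sqrt L},$$
because $g(L)\le\epsilon\sqrt L/4$. Multiplying the two bounds gives (14). ∎

## Appendix B: A rough bound on the ground state

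We prove that $\mathbb P(\min_xV_x>24\ln L)\le CL^{-7/2}$. Let $t_0=12\ln L$ and $\tilde X_x(t)=X_x(t)-X_x(t_0)$. Let $\mathcal N$ count the $x$ for which the event
$$F_x=\{\tilde X_x\ge-1\text{ on }[t_0,L],\ \tilde X_x(L)\le0\}$$
holds. Removing the drift and using the reflection principle gives $\mathbb P(F_x)\ge ce^{-(L-t_0)/2}L^{-3/2}$. Hence $\mathbb E\mathcal N\ge cL^{9/2}$.

The events $F_x$ belonging to different $t_0$-clusters are independent. If $t_{xy}\ge t_0$, then on $F_x$, by (H2),
$$\mathbb P(F_y\mid X_x)\le\mathbb E[e^{-\tilde X_y(L)}\mid X_x]=e^{-\tilde X_x(t_{xy})-(L-t_{xy})/2}\le\frac e{n_x(t_{xy})}.$$
By (5), $\mathrm{Var}\,\mathcal N\le eL\,\mathbb E\mathcal N$. Therefore $\mathbb P(\mathcal N=0)\le CL^{-7/2}$.

When $\mathcal N>0$, choose the first $x$, in a fixed order, for which $F_x$ holds. This choice is independent of $\mathcal F_{t_0}$, and $V_x\le X_x(t_0)$. The latter is Gaussian with mean and variance $t_0$, so it exceeds $2t_0=24\ln L$ with probability at most $L^{-6}$. ∎
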